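# THE EXACT WORST CASE RATE OF THE MOREAU-YOSIDA PATH FOR STATE CONSTRAINED CONTROL OF THE POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau-Yosida approximation with parameter $\gamma$ is studied for distributed linear-quadratic control of the Poisson equation with a pointwise upper bound on the state. The domain is smooth, the bound is smooth and positive, the desired state lies in $L^2$, and the control is unconstrained. The control error is shown to be $O(\gamma^{-3/8})$ in dimension one and $O(\gamma^{-1/4}(\log\gamma)^{-7/8})$ in dimensions two and three, without assumptions on the active set. Explicit examples show that these are the exact worst case orders over bounded sets of desired states, including the power of the logarithm. In dimensions two and three, the exact worst case order of the error in the optimal value is $\gamma^{-1/2}(\log\gamma)^{-3/2}$.

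**Key words.** Moreau-Yosida regularization, pointwise state constraints, regularization error, biharmonic obstacle problem

**AMS subject classifications.** 49M30, 49J20, 35J86

## 1. Introduction

Path-following methods for state constrained problems replace the constraint by a quadratic penalty and let its weight tend to infinity. To balance the resulting error against the discretization error, one needs to know how far a point of this primal-dual path can be from the limit. We determine the worst case order of this distance for the model problem of Hintermüller, Schiela, and Wollner [8],

$$
\begin{aligned}
&\text{minimize } J(y,u)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2\\
&\text{subject to } -\Delta y=u \text{ in }\Omega,\quad y=0\text{ on }\partial\Omega,\quad y\le\psi\text{ in }\Omega .
\end{aligned}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^d$, $d\le3$, is a smooth bounded domain, $\alpha>0$, $y_d\in L^2(\Omega)$, and $\psi\in C^4(\overline\Omega)$ is strictly positive. The solution is denoted by $(y_*,u_*)$ and the optimal value by $J_*$. The regularized problem

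$$
\text{minimize } J(y,u)+\tfrac\gamma2\|(y-\psi)^+\|_{L^2}^2\quad\text{subject to } -\Delta y=u,\quad y|_{\partial\Omega}=0,\tag{1.2}
$$

has the solution $(y_\gamma,u_\gamma)$ and the value $V(\gamma)$.

Convergence of the path was proved in [7], and rates were given in [6, 10]. These were improved in [8, Theorem 2.9], where $\|u_*-u_\gamma\|_{L^2}$ is bounded by multiples of $\gamma^{-1/3}$, $\gamma^{-1/4+\varepsilon}$, and $\gamma^{-1/8+\varepsilon}$ for $d=1,2,3$. That theorem treats the multiplier as a general measure, but more is known about it. Frehse [4, 5] proved local $H^3$- and $C^{1,1}$-regularity for the closely related biharmonic obstacle problem; see also Caffarelli and Friedman [1]. Casas, Mateos, and Vexler [3] showed that the multiplier of a state constraint with regular bounds lies in $H^{-1}$. This regularity corresponds to the order $\gamma^{-1/4}$, which is therefore the natural benchmark.

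We show that the true worst case order is smaller than this benchmark, and equals

$$
\mathcal R_d(\gamma)=\begin{cases}\gamma^{-3/8},&d=1,\\ \gamma^{-1/4}(\log\gamma)^{-7/8},&d=2,3.\end{cases}
$$

Theorem 2.9 gives the upper bound, uniformly for $y_d$ in bounded subsets of $L^2(\Omega)$. Theorem 3.1 gives the matching lower bound. For $d=2,3$ the extremal data depend on $\gamma$, but we also show that no smaller order holds for every fixed $y_d$.

Representing the state as a potential and using the sign of its second derivatives at active points (Lemma 2.3) is a variant of arguments in [1, 3, 5]. Comparing the constraint violation with a paraboloid is an idea of [8]. The new ingredients are a logarithmic decay estimate for the multiplier and a comparison function which removes the leading part of $J_*-V(\gamma)$. The latter is needed because the estimate $\|u_*-u_\gamma\|_{L^2}^2\le C(J_*-V(\gamma))$ used in [8] cannot give the exact order; see Theorem 3.1(iii).

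Equip $Y=H^2(\Omega)\cap H_0^1(\Omega)$ with $(v,v')_Y=\alpha(\Delta v,\Delta v')_{L^2}+(v,v')_{L^2}$. Its norm is equivalent to $\|v\|_{H^2}$ and to $\|\Delta v\|_{L^2}$. Set

$$
w=\psi-y_*,\qquad e=y_\gamma-y_*,\qquad m_\gamma=\gamma(e-w)^+ .
$$

Since $y=0$ is a Slater point, $y_*\in Y$ is optimal if and only if there is a finite measure $m\ge0$ with (see [2])

$$
(y_*,v)_Y+\int v\,dm=(y_d,v)_{L^2}\quad\forall v\in Y,\qquad w\ge0,\qquad\int w\,dm=0.\tag{1.3}
$$

Subtracting this from the optimality condition of (1.2) gives

$$
(e,v)_Y=\int v\,dm-(m_\gamma,v)_{L^2}\quad\forall v\in Y.\tag{1.4}
$$

## 2. Analysis of the primal-dual path

The analysis has three parts. We first reduce the error estimate to the construction of a comparison function. We then bound the concentration of $m$. Finally, we describe the active set at the points where the penalty is least effective and construct the comparison function there.

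We write $A\lesssim B$ for $A\le CB$. Constants depend only on $\Omega,\alpha,\psi$, an upper bound for $\|y_d\|_{L^2}$, and any exponents involved. We put $K=\operatorname{supp}m$ and assume $K\ne\emptyset$, since otherwise $e=0$.

### 2.1. Estimates depending on a comparison function

Comparison with $y=0$ bounds $J_*$, $\|y_*\|_Y$, and $\|y_\gamma\|_Y$. Thus $y_*$ is bounded in $C^{0,1/2}(\overline\Omega)$. As $y_*=\psi$ on $K$, we have $\operatorname{dist}(K,\partial\Omega)\ge8r_0$ for a constant $r_0\in(0,1/2)$. Testing (1.3) with $y_*$ and with $C_c^\infty(\Omega)$ yields

$$
m(K)\lesssim1,\qquad \alpha\Delta^2w=m+f\ \text{ in }\Omega,\qquad\|f\|_{L^2}\lesssim1.\tag{2.1}
$$

Define the concave functional

$$
\Phi(v)=\int v\,dm-\frac\gamma2\|(v-w)^+\|_{L^2}^2 .
$$

**LEMMA 2.1.** *We have*

$$
J_*-V(\gamma)=\max_{v\in Y}\big(\Phi(v)-\tfrac12\|v\|_Y^2\big).\tag{2.2}
$$

*If $\zeta\in Y$ satisfies $\|\zeta\|_Y\le\varepsilon$ and $\Phi(v)\le\Phi(\zeta)+\varepsilon\|v\|_Y+\varepsilon^2$ for all $v\in Y$, then $\|e\|_Y\le3\varepsilon$.*

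*Proof.* By (1.3), the penalized cost of $y_*+v$ is $J_*+\frac12\|v\|_Y^2-\Phi(v)$. This proves (2.2). By (1.4) and concavity, $(e,e-\zeta)_Y=\Phi'(e)(e-\zeta)\le\Phi(e)-\Phi(\zeta)$. Hence $\|e\|_Y^2\le2\varepsilon\|e\|_Y+\varepsilon^2$. ∎

**LEMMA 2.2.** *Let $0<L\le r_0$. For $x\in K$ let $q_x\ge0$ be a quadratic form with $|w(x+h)-q_x(h)|\le\tau(x)$ for $|h|<L$, where $q_x$ and $\tau$ are Borel in $x$. Put*

$$
\mu(x)=\sup_{\omega\in B_L(x)}m(B_L(\omega)),\qquad
\Pi(x)=\max_{t\in\mathbb R}\Big(t-\frac{\gamma}{2\mu(x)}\int_{B_L}((t-q_x)^+)^2\,dh\Big).
$$

*Then, for all $v\in Y$,*

$$
\Phi(v)\le\int(\Pi+\tau)\,dm+CL^{2-d/2}\Big(\int\mu\,dm\Big)^{1/2}\|D^2v\|_{L^2}.
$$

*The maximizer $t_x$ satisfies $\gamma\int_{B_L}(t_x-q_x)^+dh=\mu(x)$, and $0\le\Pi(x)\le t_x$.*

*Proof.* The definition of $\mu$ gives $\int_{B_L(\omega)}\mu^{-1}dm\le1$ for every $\omega$. Therefore

$$
\int\frac1{\mu(x)}\int_{B_L(x)}F\,d\omega\,dm(x)\le\int_\Omega F\,d\omega\qquad\text{for all }F\ge0.\tag{2.3}
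$$

By the Bramble-Hilbert lemma, $\frac12(v(x+h)+v(x-h))\ge v(x)-\tau_v(x)$ for $|h|<L$, where $\tau_v(x)=CL^{2-d/2}\|D^2v\|_{L^2(B_L(x))}$. Averaging over $\pm h$ and using convexity, we get

$$
\int_{B_L(x)}((v-w)^+)^2\,d\omega\ge\int_{B_L}\big((v(x)-\tau_v(x)-\tau(x)-q_x)^+\big)^2\,dh.
$$

With (2.3) this gives $\Phi(v)\le\int(\Pi+\tau+\tau_v)\,dm$. The term $\int\tau_v\,dm$ is bounded by the Cauchy-Schwarz inequality and (2.3) with $F=|D^2v|^2$. The equation for $t_x$ follows by differentiation, and the bounds for $\Pi$ are immediate. ∎

### 2.2. A priori bounds for the multiplier

In this and the next subsection $d\in\{2,3\}$. With $c_0=1/(8\pi\alpha)$, a fundamental solution of $\alpha\Delta^2$ is

$$
\Gamma(\xi)=c_0|\xi|^2\log(|\xi|/R_0)\quad(d=2),\qquad\Gamma(\xi)=-c_0|\xi|\quad(d=3).
$$

We fix $R_0$ so large that $\Gamma$ is concave on $\{|\xi|<\operatorname{diam}\Omega+1\}$. By (2.1), interior regularity, and a cutoff,

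$$
w=\Gamma*m+g\ \text{ on }K+B_{4r_0},\qquad\|g\|_{C^{2,1/2}(\mathbb R^d)}\lesssim\|g\|_{H^4(\mathbb R^d)}\lesssim1.
$$

Put $\sigma(\omega,r)=r^{2-d}m(B_r(\omega))$. For $x\in K$ and $0\le r\le r_0$ define the truncated Hessian

$$
H(x,r)=\frac12D^2g(x)+\frac12\int D^2\Gamma\Big(\max(|x-z|,r)\frac{x-z}{|x-z|}\Big)dm(z),
$$

with eigenvalues $\lambda_1(x,r)\ge\dots\ge\lambda_d(x,r)$. For $d=2$ we set $\lambda_3=0$. We write $\delta_h^2v(x)=v(x+h)+v(x-h)-2v(x)$.

**LEMMA 2.3.** *The measure $m$ has no atoms, and $\nabla w=0$ on $K$. For $x\in K$ and $0\le\rho\le r\le r_0$,*

$$
0\le H(x,\rho)\le H(x,r)\le CI,\qquad|H(x,r)-H(x,\rho)|\lesssim\int_\rho^r\sigma(x,t)\frac{dt}t\lesssim\lambda_2(x,r).
$$

*In particular, $\sigma(x,t)\lesssim1$ for all $t>0$.*

*Proof.* Let $|\nu|=1$. Since $\delta^2_{t\nu}w(x)\ge0$,

$$
\int-t^{-2}\delta^2_{t\nu}\Gamma(x-z)\,dm(z)\le t^{-2}\delta^2_{t\nu}g(x).
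$$

The integrand is nonnegative. As $t\to0$ it tends to $-\partial_{\nu\nu}\Gamma(x-z)$ for $z\ne x$ and to $+\infty$ for $z=x$. Fatou's lemma shows that $m(\{x\})=0$ and that $H(x,0)$ exists and is positive semidefinite. By dominated convergence $w$ is $C^1$ near $K$, and its gradient vanishes at its zeros.

Next, direct computation gives

$$
H(x,r)-H(x,\rho)=\frac{c_0}2\int_\rho^rt^{1-d}\int_{B_t(x)}\mathcal M(x-z)\,dm(z)\,dt,
$$

where $\mathcal M=2I$ for $d=2$ and $\mathcal M(\xi)=I-\xi\xi^T/|\xi|^2$ for $d=3$. Also $H(x,r)\le\frac12D^2g(x)$. This proves the displayed inequalities, except for the last one when $d=3$. For that one, take the trace over the plane spanned by eigenvectors for $\lambda_2(x,r)$ and $\lambda_3(x,r)$, and note that the trace of $\mathcal M$ over any plane is at least $1$. Finally, $\sigma(x,t)\lesssim\int_t^{2t}\sigma(x,t')\,dt'/t'$. ∎

The quality of the approximation of $w$ by $H$ is measured by

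$$
\begin{aligned}
\theta_1(x,r)&=r\int(r+|x-z|)^{1-d}dm(z)+r^{1/2},\\
\theta_2(x,r)&=r^2\int(r+|x-z|)^{-d}dm(z)+r^{2-d/2}\|g\|_{H^4(B_{2r}(x))}+r^2 .
\end{aligned}
$$

**LEMMA 2.4.** *Let $x\in K$, $0<r\le r_0$, and $H=H(x,r)$. There is a homogeneous cubic polynomial $p_3$ such that, for $|h|\le2r$,*

$$
|w(x+h)-h^THh|+r|\nabla w(x+h)-2Hh|\lesssim r^2\theta_1(x,r),\tag{2.4}
$$

$$
|w(x+h)-h^THh-p_3(h)|\lesssim r^2\theta_2(x,r).\tag{2.5}
$$

*If $x'\in K$ and $|x-x'|\le r$, then $|H(x',r)-H|\lesssim\theta_1(x,r)+\theta_1(x',r)$.*

*Proof.* Consider the remainder

$$
E(h)=\Gamma(\xi+h)-\Gamma(\xi)-\nabla\Gamma(\xi)\cdot h-\tfrac12h^TD^2\Gamma\big(\max(|\xi|,r)\xi/|\xi|\big)h .
$$

For $|\xi|\le4r$, scaling gives $|E|+r|\nabla E|\lesssim r^{4-d}$. The quadratic polynomial produced by scaling the logarithm cancels in $E$. For $|\xi|>4r$, Taylor's formula gives $|E|+r|\nabla E|\lesssim r^3|\xi|^{1-d}$, and $E$ differs from a cubic form by $O(r^4|\xi|^{-d})$.

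The second order Taylor remainder of $g$ is $O(r^{5/2})$, with gradient $O(r^{3/2})$. By the Bramble-Hilbert lemma and $H^4\hookrightarrow C^2$, it differs from a cubic form by $O(r^{4-d/2}\|g\|_{H^4(B_{2r}(x))})$. Put $\xi=x-z$, integrate, and use $w(x)=0$ and $\nabla w(x)=0$ to obtain (2.4) and (2.5).

For the last assertion, expand $\nabla w(x'+h)-\nabla w(x')$, $|h|\le r$, by (2.4), once about $x$ and once about $x'$. ∎

The quantities to be estimated are

$$
s(x,r)=\lambda_3(x,r)+\sup_{0<\rho\le r}\sigma(x,\rho),\qquad S(x,r)=\sup_{x'\in K\cap B_r(x)}s(x',r).
$$

Both are nondecreasing in $r$. A second active point gives control over them.

**LEMMA 2.5.** *Let $x,\,x+\ell\nu\in K$ with $|\nu|=1$ and $0<\ell\le r_0$. Then*

$$
\nu^TH(x,\ell)\nu+s(x,\ell)\lesssim\theta_2(x,\ell).
$$

*Proof.* By (2.5),

$$
0\le w(x+2\ell\nu)-8w(x+\ell\nu)=-4\ell^2\nu^TH(x,\ell)\nu+O(\ell^2\theta_2(x,\ell)).
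$$

This bounds $\nu^TH(x,\ell)\nu$, and hence $\lambda_3(x,\ell)$.

The bound for $\sigma(x,\rho)$ is trivial if $d=2$ or $\rho\ge\ell/4$. Otherwise put $h=2\rho\nu$. Then $\delta_h^2\Gamma(\xi)$ is always nonpositive, is at most $-2c_0\rho$ for $|\xi|<\rho$, and equals $h^TD^2\Gamma(\xi)h+O(\rho^4|\xi|^{-3})$ for $|\xi|\ge\ell$. Expanding $g$ as in the previous proof, we find

$$
0\le\delta_h^2w(x)\le-2c_0\rho\,m(B_\rho(x))+2h^TH(x,\ell)h+C\rho^2\theta_2(x,\ell).
$$

Division by $\rho^2$ completes the proof. ∎

**THEOREM 2.6.** *Let $1<p<\infty$ and $0<r\le r_0/4$, and let $X\subset K$ be $r$-separated. Then*

$$
r^{d-2}\sum_{x\in X}S(x,4r)^p+\int S(x,r)^{p-1}dm(x)\lesssim|\log r|^{-p}.
$$

*Proof.* Let $r_j=2^{-j}r_0$, and let $\mathcal Q_j$ consist of the half-open grid cubes of side $r_j/2$ that meet $K$. For $Q\in\mathcal Q_j$ let $s_Q$ and $\lambda_Q$ be the suprema of $s(\cdot,r_j)$ and $\lambda_2(\cdot,r_j)$ over $K\cap Q$. Put

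$$
E_j=\int\sigma(x,r_j)^{p-1}dm,\qquad E_j^*=r_j^{d-2}\sum_{\mathcal Q_j}s_Q^p,\qquad P_j=r_j^{d-2}\sum_{\mathcal Q_j}\lambda_Q^p .
$$

We have $E_j\lesssim1$. Since $m(Q)\le r_j^{d-2}s_Q$, we also have $E_n\le E_j^*$ for $n\ge j$.

*Step 1: the remainders.* Let $A_j=r_j^{-2}\int_\Omega\theta_2(\omega,2r_j)^pd\omega$. Decomposition into annuli gives

$$
\theta_2(\omega,2r_j)\lesssim\sum_{i\le j}4^{i-j}\sigma(\omega,r_i)+4^{-j}+r_j^{2-d/2}\|g\|_{H^4(B_{4r_j}(\omega))}.
$$

The last term is $O(r_j^2)$ in $L^2$ and $O(1)$ in $L^\infty$, so the integral of its $p$-th power is $O(r_j^{2\min(p,2)})$. Moreover,

$$
r_i^{-2}\int\sigma(\omega,r_i)^pd\omega\lesssim r_i^{d-2}\sum_{\mathcal Q_i}(r_i^{2-d}m(Q))^p\le E_i .
$$

By Minkowski's inequality, the sum over $i$ contributes at most $C\sum_{i\le j}4^{(i-j)(1-1/p)}E_i^{1/p}$ to $A_j^{1/p}$. Jensen's inequality now gives, for some $c>0$,

$$
A_j\lesssim\sum_{i\le j}2^{-c(j-i)}E_i+2^{-cj}.\tag{2.6}
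$$

*Step 2: packing.* Choose arbitrary points $x_Q\in K\cap Q$, $Q\in\mathcal Q_j$, and split them into a bounded number of $10r_j$-separated classes. We shall use that

$$
\theta_2(x,\ell)\lesssim\theta_2(\omega,2r_i)\quad\text{if } r_{i+1}<\ell\le r_i\text{ and }|\omega-x|\le\ell.\tag{2.7}
$$

For $d=2$ we have $s(x,r_j)\lesssim\theta_2(x,r_j)$, and so $E_j^*\lesssim A_j$.

For $d=3$ let $\ell(x)$ be the smaller of $r_0$ and the distance from $x$ to the rest of its class. Then $s(x,r_j)\lesssim\theta_2(x,\ell(x))$. This follows from Lemma 2.5 if $\ell(x)<r_0$, and from Lemma 2.3 otherwise. The balls $B_{\ell(x)/2}(x)$ of one class are disjoint. Averaging (2.7) over them gives $E_j^*\lesssim\sum_{i\le j}2^{i-j}A_i$. In both dimensions, after decreasing $c$,

$$
E_j^*\lesssim\sum_{i\le j}2^{-c(j-i)}E_i+2^{-cj}.\tag{2.8}
$$

To estimate $P_j$ for $d=3$, let $n_x$ be a unit eigenvector for $\lambda_3(x,r_j)$. Refine the classes so that, in each class, one fixed coordinate of all the $n_x$ has modulus at least $1/\sqrt3$. Cut space into slabs $\Sigma$ of thickness $r_j$ orthogonal to that coordinate axis. For $d=2$ use the single slab $\Sigma=\mathbb R^2$. Redefine $\ell(x)$ using only points of the same class and slab.

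If $\ell(x)<r_0$, let $\nu$ point from $x$ to a nearest such point. For $d=3$ we have $|\nu\cdot n_x|\le\sqrt{2/3}+1/10<1$. Hence, in both dimensions,

$$
\lambda_2(x,r_j)\lesssim\nu^TH(x,r_j)\nu\le\nu^TH(x,\ell(x))\nu\lesssim\theta_2(x,\ell(x)).
$$

The resulting bound is trivial if $\ell(x)=r_0$. Within a class, the sets $B_{\ell(x)/2}(x)\cap\Sigma$, where $x\in\Sigma$, are disjoint and have volume $\gtrsim\ell(x)^2r_j^{d-2}$. Averaging (2.7) over them gives

$$
P_j\lesssim\sum_{i\le j}A_i\lesssim1+\sum_{i\le j}E_i.\tag{2.9}
$$

*Step 3: a recursion.* Let $n\ge3$, $j=\lfloor n/3\rfloor$, and $t=\min(1,p-1)$. By (2.8),

$$
E_n\le\frac1j\sum_{i=2j+1}^{3j}E_i^*\lesssim\frac1j\sum_{i=j+1}^{3j}E_i+2^{-cj}.
$$

For $x\in K\cap Q$, $Q\in\mathcal Q_j$, Lemma 2.3 gives $\sum_{i>j}\sigma(x,r_i)\lesssim\lambda_Q$. By Jensen's inequality,

$$
\frac1j\sum_{i=j+1}^{3j}\sigma(x,r_i)^{p-1}\lesssim s_Q^{p-1-t}(\lambda_Q/j)^t .
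$$

Integration and Hölder's inequality yield

$$
E_n\lesssim j^{-t}(E_j^*)^{1-t/p}P_j^{t/p}+2^{-cj}.\tag{2.10}
$$

Fix $n_1$ and let $B=1+\max_{n\le n_1}(1+n)^pE_n$. For $1\le j\le n_1$ and any $j_0\ge1$, estimates (2.8) and (2.9) give $E_j^*\lesssim Bj^{-p}$ and $P_j\lesssim j_0+j_0^{1-p}B$. Thus (2.10) implies

$$
B\le C+CB^{1-t/p}(j_0+j_0^{1-p}B)^{t/p}.
$$

For a sufficiently large fixed $j_0$, this bounds $B$ independently of $n_1$. Consequently $E_j^*\lesssim(1+j)^{-p}$.

Choosing $4r\le r_j<8r$ gives the asserted bound for the sum, by bounded overlap. If $X$ is maximal, the balls $B_r(x)$, $x\in X$, cover $K$, and the integral over each of them is at most $r^{d-2}S(x,4r)^p$. ∎

### 2.3. The structure of the active set and the comparison function

The following picture motivates our choice of scale. Theorem 2.6 allows a mass $a\approx1/\log\gamma$ on a short segment of length $L$ in the plane, near which $w=x_2^2+O(aL^2)$. A violation of depth $aL^2$ then occupies an area $\sqrt a\,L^2$. It produces the mass $a$ when $\gamma L^4\sqrt a\approx1$, and the corresponding control error is $aL$.

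Let $\gamma$ be large, and set

$$
k=\log\gamma,\qquad L=\gamma^{-1/4}k^{1/8},\qquad N=L^{2-d}.
$$

*Throughout this subsection we use rescaled variables.* Each function $v$, including $w$ and $g$, is replaced by $kL^{-2}v(L\,\cdot)$. The measure is replaced by $kL^{2-d}m(L\,\cdot)$ and the penalty parameter by $\gamma L^4=\sqrt k$. This multiplies $\Phi(v)$ and $\|D^2v\|_{L^2}^2$ by $k^2L^{-d}$, and it multiplies $H,\sigma,s,S,\theta_1$ by $k$. In particular, $\lambda_1,\sigma\lesssim k$ and $m(K)\lesssim kN$, and the last term of $\theta_1$ becomes $k(Lr)^{1/2}$. Theorem 2.6 gives

$$
r^{d-2}\sum_{x\in X}S(x,4r)^p+\int S(x,r)^{p-1}dm\lesssim N\qquad(1\le r\le L^{-1/2}).\tag{2.11}
$$

Define

$$
\Theta(x)=L^{1/4}+\sup_{1\le r\le L^{-1/2}}r^{-0.001}S(x,r),\qquad\Xi=\Theta^{0.04}+\Theta^{251}.
$$

Summing (2.11) over dyadic radii shows that $\int\Theta^t\,dm\lesssim N$ for each $t>0$. Hence

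$$
\int\Xi\,dm\lesssim N.\tag{2.12}
$$

For $x,x'\in K$ with $|x-x'|<r$ and $1\le\rho\le r\le k^2$ we have

$$
s(x',\rho)+\theta_1(x',\rho)\lesssim r^{0.001}\Theta(x).\tag{2.13}
$$

Indeed, $\theta_1(x',\rho)\lesssim\sum_{i\ge0}2^{-i}\sigma(x',2^i\rho)+k^2L^{1/2}$. If $2^ir\le L^{-1/2}$, then $\sigma(x',2^i\rho)\le S(x,2^ir)$. The remaining terms add up to $O(k^3L^{1/2})=O(L^{1/4})$.

Write $\lambda(x)=\lambda_2(x,1)$. In an orthonormal eigenbasis of $H(x,1)$ let $q_x(h)=\lambda_1(x,1)h_1^2+\lambda_2(x,1)h_2^2$. We apply Lemma 2.2 with radius $1$. By (2.4) and (2.13) we may take $\tau=C\Theta$, and $\mu(x)\le m(B_2(x))\lesssim\Theta(x)$. Thus

$$
\Phi(v)\le\int\Pi\,dm+CN+CN^{1/2}\|D^2v\|_{L^2}.\tag{2.14}
$$

The equation for $t_x$ implies $\sqrt k\,t_x\prod_{j=1}^2\min(1,\sqrt{t_x/\lambda_j})\lesssim\mu$. Distinguishing the cases $t_x\le\lambda_2$, $\lambda_2<t_x\le\lambda_1$, and $t_x>\lambda_1$, and using $\lambda_1\lesssim k$, we obtain

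$$
\Pi\le t_x\lesssim\mu^{1/2}\lambda^{1/4}+\mu^{2/3}+\mu.\tag{2.15}
$$

Call $x\in K$ *regular* if

$$
\lambda(x)\ge\Lambda_0,\qquad\Theta(x)\le\lambda(x)^{0.001},\qquad\mu(x)\ge\lambda(x)^{-0.55}.
$$

The large constant $\Lambda_0$ is used to absorb negative powers of $\lambda$. The constants in the local estimates at regular points do not depend on it. If one of the three conditions fails, then $\mu^{1/2}\lambda^{1/4}$ is bounded by a multiple of $\Theta^{1/2}$, $\Theta^{250.5}$, or $\Theta^{1/22}$, respectively. Therefore

$$
\Pi\lesssim\Xi\quad\text{at all nonregular points.}\tag{2.16}
$$

For regular $x$ put $\ell(x)=\lambda(x)^{0.3}$. If $d=2$, all regular points are called *inner*. If $d=3$, a regular point $x$ is *inner* if there are $x^\pm\in K$ with

$$
20\ell(x)\le|x^\pm-x|\le40\ell(x),\qquad(x^+-x)\cdot(x^--x)<0.
$$

The remaining regular points are *end points*. The proof of the next lemma shows that, near a regular point, $m$ resembles a point mass if $d=2$ and a segment of constant density if $d=3$.

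**LEMMA 2.7.** *Let $x_0$ be regular. Write $\lambda=\lambda(x_0)$, $\ell=\ell(x_0)$, $\mu_0=\mu(x_0)$, and*

$$
R=\lambda^{1.3},\qquad\beta=\lambda^{-0.99},\qquad\eta=\lambda^{-0.65},\qquad K_R=K\cap\overline B_R(x_0).
$$

(i) *For $x\in K_R$ and $j=1,2$ we have $\lambda_j(x,1)=(1+O(\beta))\lambda_j(x_0,1)$.*

(ii) *If $x_0$ is inner, then $m(B_\ell(x_0))\gtrsim\mu_0\ell^{d-2}$, and $\mu=\mu_0+O(\eta)$ on $K\cap B_{8\ell}(x_0)$. Moreover, $m(B_1(\omega))\ge\mu_0-C\eta$ for all $\omega\in B_{8\ell}(x_0)$ with $w(\omega)\le\lambda^{0.3}$.*

(iii) *The end points in $B_{\ell^2}(x_0)$ lie in two sets of diameter $O(\ell)$.*

*Proof.* Take $x_0=0$ and use eigenvectors of $H_0=H(0,1)$ as coordinate axes. Write $\bar h=(h_1,h_2)$, with $h_3=0$ if $d=2$, and put $b=\lambda^{0.01}$. Since $\lambda\lesssim k$, we have $2R\le k^2$.

By (2.13), $s(x,\rho)+\theta_1(x,\rho)\lesssim\lambda^{0.003}$ for $x\in K_R$ and $1\le\rho\le2R$. Passing from $H(x,\rho)$ through $H(x,2R)$ and $H(0,2R)$ to $H_0$ with Lemmas 2.3 and 2.4 costs $O(\lambda^{0.003}\log\lambda)$. Hence

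$$
|H(x,\rho)-H_0|+s(x,\rho)+\theta_1(x,\rho)\lesssim b.\tag{2.17}
$$

This proves (i).

For $x\in K_R$ and $|h|\le2R$, estimate (2.4) with radius $\max(1,|h|)$ now gives

$$
|\nabla w(x+h)-2H_0h|\lesssim b(1+|h|),\qquad w(x+h)\ge\lambda|\bar h|^2-Cb(1+|h|)^2.
$$

Since $|H_0h|\ge\lambda|\bar h|$, it follows that

$$
|\bar h|\lesssim\beta(1+|h_3|)\quad\text{if }x+h\in K_R,\tag{2.18}
$$

$$
|\bar h|^2\lesssim\lambda^{-0.7}\quad\text{if }|h_3|\le1\text{ and }w(x+h)\le\lambda^{0.3}.\tag{2.19}
$$

If $d=2$, then $K_R$ and all points $\omega$ considered in (ii) lie in $B_{1/4}$. All the masses in (ii) then equal $m(K_R)$, and (iii) is void. From now on let $d=3$.

*The distribution function is almost affine.* Put

$$
F(t)=m(\{z\in K_R:z_3\le t\}),\qquad T=\{x_3:x\in K_R,\ |x_3|\le\ell^2\},\qquad I=\operatorname{conv}T,
$$

and $g_R=g+\Gamma*(m|_{K\setminus K_R})$. For $x\in K_R$, the equation $\partial_3w(x)=0$ reads

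$$
c_0\int_{K_R}\frac{x_3-z_3}{|x-z|}\,dm(z)=\partial_3g_R(x).
$$

With $h=x-z$, the integrand differs from $\operatorname{sign}h_3$ (where $\operatorname{sign}0=1$) by at most

$$
|\bar h|^2/|h|^2\lesssim\min(1,\beta^2/|h|^2)+\beta^2.
$$

By (2.17), $m(B_\rho(x))\lesssim b\rho$ for all $0<\rho\le2R$. The integrated error is therefore $O(b\beta+b\beta^2R)=O(\eta)$, and

$$
c_0\big(2F(x_3)-m(K_R)\big)=\partial_3g_R(x)+O(\eta).\tag{2.20}
$$

The oscillation of $D^2g_R$ on $B_{2\ell^2}$ is bounded by a multiple of

$$
\ell^2\int_{|z|>R}|z|^{-2}dm+kL^{1/2}\ell\lesssim b\ell^2/R+k^{-1}\lesssim\eta .
$$

Also $D^2g_R(0)=2H(0,R)+O(b)=2H_0+O(b)$. Since $\lambda_3(0,1)\lesssim b$, the third row of this matrix is $O(b)$. Put $G=\partial_{33}g_R(0)/(2c_0)=O(b)$. Subtracting (2.20) at two points and using (2.18), we get

$$
|F(t')-F(t)-G(t'-t)|\lesssim\eta(1+|t'-t|)\qquad(t,t'\in T).\tag{2.21}
$$

By (2.18), each slice $K_R\cap\{z_3=t\}$ has diameter $O(\beta)$, and so has mass $O(b\beta)=O(\eta)$. Apply (2.21) to the extreme points of $T\cap[-2,2]$. Since $m(B_2)\ge\mu_0\ge\lambda^{0.1}\eta$, this gives $G\ge\mu_0/8$.

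If $(t,t')$ is a component of $I\setminus T$, then $F(t')-F(t)$ is the mass of one slice. Thus (2.21) yields $G(t'-t)\lesssim\eta$, and in particular $t'-t\le1$. As $F$ is constant on $[t,t')$, estimate (2.21) extends to all pairs of points of $I$.

*Proof of* (ii). If $x_0$ is inner, (2.18) shows that $I\supset[-10\ell,10\ell]$. For $|\omega|\le8\ell+1$ we obtain

$$
m(B_1(\omega))\le F(\omega_3+1)-F(\omega_3-1)\le2G+C\eta.
$$

Suppose also that $w(\omega)\le\lambda^{0.3}$. By (2.19), the ball $B_1(\omega)$ contains every $z\in K_R$ with $|z_3-\omega_3|\le1-C\lambda^{-0.7}$. Hence $m(B_1(\omega))\ge2G-C\eta$, because $G\lambda^{-0.7}\lesssim\eta$. In particular $\mu=2G+O(\eta)$ on $K\cap B_{8\ell}$. Finally, $m(B_\ell)\ge F(\ell/2)-F(-\ell/2)\gtrsim\mu_0\ell$.

*Proof of* (iii). Let $x\in B_{\ell^2}$ be regular with $\operatorname{dist}(x_3,\partial I)\ge40\ell$. The gaps of $T$ have length at most $1$, so there are $x^\pm\in K_R$ with $|x_3^\pm-x_3\mp30\ell|\le1$. By (i) and (2.18), $x$ is inner. End points thus have their third coordinate within $40\ell$ of $\partial I$, and (2.18) concludes the proof. ∎

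**PROPOSITION 2.8.** *There is a smooth function $\zeta$, compactly supported in the rescaled domain, such that*

$$
\|D^2\zeta\|_{L^2}^2\lesssim N,\qquad\Phi(\zeta)\ge\int\Pi\,dm-CN.
$$

*Proof. Step 1: end points.* Let $d=3$ and $\Lambda=2^n\Lambda_0$, $n\ge0$. Let $Z$ be the set of end points with $\Lambda\le\lambda<2\Lambda$. Put $r=\Lambda^{0.6}$, and let $X$ be a maximal $r$-separated subset of $Z$.

For $x\in X$, Lemma 2.7(iii) covers $Z\cap B_r(x)$ by two balls of radius $C\Lambda^{0.3}\le r$ with centers in that set. Its mass is therefore $O(\Lambda^{0.3}S(x,4r))$, and $\mu\lesssim S(x,4r)$ on it. By (2.11) with $p=3/2$,

$$
\int_Z\mu^{1/2}\lambda^{1/4}dm\lesssim\Lambda^{0.55}\sum_{x\in X}S(x,4r)^{3/2}\lesssim\Lambda^{-0.05}N.
$$

Sum over $n$ and use (2.12), (2.15), and (2.16). In both dimensions we obtain

$$
\int_{\{x\text{ not inner}\}}\Pi\,dm\lesssim N.\tag{2.22}
$$

*Step 2: definition of $\zeta$.* Choose a maximal family of inner points $x_i$ such that the balls $B_{\ell_i}(x_i)$, $\ell_i=\ell(x_i)$, are disjoint. It is finite. If $B_{8\ell(x)}(x)$ and $B_{8\ell(x')}(x')$ intersect and have regular centers, then Lemma 2.7(i), applied to the larger ball, gives $\frac12\le\ell(x)/\ell(x')\le2$. Hence the balls $B_{3\ell_i}(x_i)$ cover all inner points, and the balls $B^i=B_{8\ell_i}(x_i)$ have bounded overlap.

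Take standard cutoffs $\chi_i\in C_c^\infty(B_{4\ell_i}(x_i))$ equal to $1$ on $B_{3\ell_i}(x_i)$, and put $\phi_i=\chi_i\prod_{j<i}(1-\chi_j)$. Then $\phi_i\ge0$, $|D^n\phi_i|\lesssim\ell_i^{-n}$ for $n\le2$, and $\sum\phi_i\le1$, with equality at inner points. With $\mu_i=\mu(x_i)$ define

$$
A(x)=\frac{(d-1)\pi}{\sqrt{\lambda_1(x,1)\lambda_2(x,1)}},\qquad\delta_i=\Big(\frac{2\mu_i}{\sqrt k\,A(x_i)}\Big)^{1/2},\qquad\zeta=\sum_i\delta_i\phi_i .
$$

Fix $i$, and write $\lambda=\lambda(x_i)$ and $\kappa=\lambda^{-0.65}/\mu_i$. Regularity of $x_i$ gives $\lambda^{-0.7}\lesssim\kappa\le\lambda^{-0.1}$. By Lemma 2.7, both $\mu/\mu_i$ and $A/A(x_i)$ equal $1+O(\kappa)$ on $K\cap B^i$. Since $\lambda_1\lesssim k$, we have $\delta_i\lesssim\mu_i^{1/2}\lambda^{1/4}$. Consequently $\delta_i\le\lambda^{0.3}$ and

$$
\kappa\delta_i+\frac{\delta_i}{\ell_i}+\frac{\delta_i^2}{\mu_i\ell_i^2}\lesssim\lambda^{-0.04}\le\mu_i^{0.07}\lesssim\Xi(x)\qquad(x\in K\cap B^i).\tag{2.23}
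$$

Bounded overlap, Lemma 2.7(ii), and (2.12) now give

$$
\|D^2\zeta\|_{L^2}^2\lesssim\sum_i\delta_i^2\ell_i^{d-4}\lesssim\sum_i\frac{\delta_i^2}{\mu_i\ell_i^2}\,m(B^i)\lesssim N.
$$

*Step 3: an upper bound for $\Pi$.* Let $x\in K\cap B^i$. The set $\{q_x<t\}$ is an ellipse or an elliptic cylinder whose larger semi-axis is $\sqrt{t/\lambda(x)}$. Therefore

$$
A(x)\,t\,(1-t/\lambda(x))\le|\{h\in B_1:q_x(h)<t\}|\le A(x)\,t\qquad(t\ge0).\tag{2.24}
$$

Integration over level sets gives $\int_{B_1}((t-q_x)^+)^2dh\ge\frac13A(x)t^3(1-t/\lambda(x))$. By (2.15), $t_x/\lambda(x)\lesssim\lambda^{-0.7}\lesssim\kappa$. Using the definition of $\delta_i$ and (2.23), we conclude that

$$
\Pi(x)\le\max_{t\ge0}\Big(t-(1-C\kappa)\frac{t^3}{3\delta_i^2}\Big)\le\frac23\delta_i+C\,\Xi(x).\tag{2.25}
$$

*Step 4: a lower bound for $\Phi(\zeta)$.* Put $F_i=((\delta_i-w)^+)^2$. For $x\in K\cap B^i$, the bound $w(x+h)\ge q_x(h)-C\Theta(x)$ on $B_1$ and (2.24) give

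$$
\int_{B_1(x)}F_i\,d\omega\le\int_0^{\delta_i}2(\delta_i-t)A(x)(t+C\Theta(x))\,dt=A(x)\delta_i^2\Big(\frac{\delta_i}3+C\Theta(x)\Big).
$$

Wherever $\phi_iF_i\ne0$, Lemma 2.7(ii) gives $m(B_1(\omega))\ge(1-C\kappa)\mu_i$. By Fubini's theorem and (2.23),

$$
\begin{aligned}
\frac{\sqrt k}2\int\phi_iF_i\,d\omega
&\le(1+C\kappa)\frac{\sqrt k}{2\mu_i}\int_{B^i}\int_{B_1(x)}\phi_iF_i\,d\omega\,dm(x)\\
&\le(1+C\kappa)\int_{B^i}\Big(\phi_i+\frac C{\ell_i}\Big)\Big(\frac{\delta_i}3+C\Theta\Big)dm\\
&\le\frac{\delta_i}3\int\phi_i\,dm+C\int_{B^i}\Xi\,dm .
\end{aligned}
$$

Since $w\ge0$ and $\sum\phi_i\le1$, convexity gives $((\zeta-w)^+)^2\le\sum\phi_iF_i$. Together with (2.25) and (2.12), this yields

$$
\Phi(\zeta)\ge\sum_i\frac23\delta_i\int\phi_i\,dm-CN\ge\int\Big(\sum_i\phi_i\Big)\Pi\,dm-CN.
$$

The assertion follows from (2.22) and $\Pi\ge0$. ∎

### 2.4. The convergence rate of the primal-dual path

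We return to the original variables and collect the results.

**THEOREM 2.9.** *Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain, let $\alpha>0$, let $\psi\in C^4(\overline\Omega)$ be strictly positive, and let $\|y_d\|_{L^2}\le M$. There is $C=C(\Omega,\alpha,\psi,M)$ such that, for all $\gamma\ge2$,*

$$
\|u_*-u_\gamma\|_{L^2}+\|y_*-y_\gamma\|_{H^2}\le\begin{cases}C\gamma^{-3/8},&d=1,\\ C\gamma^{-1/4}(\log\gamma)^{-7/8},&d=2,3.\end{cases}
$$

*For $d=2,3$, moreover, $0\le J_*-V(\gamma)\le C\gamma^{-1/2}(\log\gamma)^{-3/2}$.*

*Proof.* It suffices to consider large $\gamma$.

*The case $d=2,3$.* Undo the scaling in (2.14) and Proposition 2.8. Since $L^dk^{-2}N=(L/k)^2$, the hypotheses of Lemma 2.1 hold with

$$
\varepsilon=CL/k=C\gamma^{-1/4}k^{-7/8}.
$$

This proves the first estimate. In rescaled variables, (2.15) and $\lambda\lesssim k$ give $\int\Pi\,dm\lesssim k^{1/4}N$. Hence (2.2) and (2.14) yield $J_*-V(\gamma)\lesssim k^{1/4}(L/k)^2=\gamma^{-1/2}k^{-3/2}$.

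*The case $d=1$.* By (2.1), $w$ is bounded in $W^{3,\infty}(\Omega)$. For $x\in K$ put $\lambda(x)=w''(x)/2\ge0$. Then

$$
|w(x+h)-\lambda(x)h^2|\le C_1|h|^3\qquad(|h|\le r_0).
$$

Lemma 2.2 with $L=\gamma^{-1/4}$ and $q_x(h)=\lambda(x)h^2$ gives

$$
\Phi(v)\le\int\Pi\,dm+CL^3+CL^{3/2}\|v\|_Y.
$$

It also gives $\gamma t_x\min(L,\sqrt{t_x/\lambda})\lesssim\mu\lesssim1$, and so $t_x\lesssim L^3+L^{8/3}\lambda^{1/3}$.

Let $X=\{x\in K:\lambda(x)\ge\Lambda_0L\}$, with a large constant $\Lambda_0$. Off $X$ we have $\Pi\lesssim L^3$. For $x\in X$ put $\ell_x=c\lambda(x)$, with $c$ so small that $2\ell_x\le r_0$ and $w(x+h)\ge\lambda(x)h^2/2$ for $|h|\le2\ell_x$. If $\Lambda_0$ is large enough, then $\ell_x\ge L$ and $t_x\le\lambda(x)L^2/2$. It follows that $K\cap B_{2\ell_x}(x)=\{x\}$, that the intervals $B_{\ell_x}(x)$ are disjoint, and that

$$
\mu(x)=m(\{x\}),\qquad t_x\lesssim\mu(x)^{2/3}L^{8/3}\lambda(x)^{1/3}.
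$$

Choose $\phi\in C_c^\infty(-1,1)$ with $0\le\phi\le1=\phi(0)$, and set

$$
\zeta=\sum_{x\in X}(t_x-C_1L^3)^+\phi\big((\cdot-x)/\ell_x\big).
$$

Then $(\zeta-w)^+(x+h)\le(t_x-q_x(h))^+$ for $|h|<L$, and $\zeta\le w$ outside the intervals $B_L(x)$. Thus $\Phi(\zeta)\ge\int\Pi\,dm-CL^3$. Furthermore,

$$
\|\zeta\|_Y^2\lesssim\sum_Xt_x^2\ell_x^{-3}\lesssim\sum_X\mu^{4/3}L^{16/3}\lambda^{-7/3}\lesssim L^3 .
$$

Lemma 2.1 applies with $\varepsilon=CL^{3/2}=C\gamma^{-3/8}$. ∎

## 3. Comparison with explicit examples

We now show that none of the orders in Theorem 2.9 can be improved.

**THEOREM 3.1.** *Fix $\Omega,\alpha,\psi$ as in Theorem 2.9. There are $M,c,\gamma_0>0$ with the following properties.*

(i) *For each $\gamma\ge\gamma_0$ there is $y_d$ with $\|y_d\|_{L^\infty}\le M$ and $\|u_*-u_\gamma\|_{L^2}\ge c\,\mathcal R_d(\gamma)$. For $d=1$, one $y_d$ works for all $\gamma\ge\gamma_0$.*

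(ii) *Let $d=2,3$, and let $\vartheta(\gamma)>0$ tend to zero as $\gamma\to\infty$. There is a fixed $y_d\in L^\infty(\Omega)$ such that $\|u_*-u_{\gamma_n}\|_{L^2}\ge\vartheta(\gamma_n)\mathcal R_d(\gamma_n)$ along a sequence $\gamma_n\to\infty$.*

(iii) *Let $d=2,3$. For each $\gamma\ge\gamma_0$ there is $y_d$ with $\|y_d\|_{L^\infty}\le M$ and $J_*-V(\gamma)\ge c\gamma^{-1/2}(\log\gamma)^{-3/2}$.*

### 3.1. Construction of the data

After a translation, let $D=(-2\varrho,2\varrho)^d\Subset\Omega$ and $D'=(-\varrho,\varrho)^d$. Fix $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$ and $\varphi=1$ on $D$.

Suppose that $0\le W\in H_0^2(D)$ satisfies $\Delta^2W=\nu+f_W$ in $\Omega$, where $f_W\in L^\infty$ and $\nu\ge0$ is a finite measure with $\int W\,d\nu=0$. Then (1.3) holds for

$$
y_*=\varphi\psi-W,\qquad m=\alpha\nu,\qquad y_d=y_*+\alpha\Delta^2(\varphi\psi)-\alpha f_W,\tag{3.1}
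$$

and $w=W$ on $D$.

Let $\chi\in C_c^\infty(D)$ be a product of nonnegative one-dimensional cutoffs, each equal to $1$ on $(-\varrho,\varrho)$. For $d=1$ we take $W=\chi\cdot(x^+)^3$, so that $\nu$ is a point mass of size $6$ at the origin.

For $d=2,3$ let $\nu_\varepsilon$ be the probability measure $\pi^{-1}(\varepsilon^2-t^2)^{-1/2}dt$ on $[-\varepsilon,\varepsilon]\times\{0\}\subset\mathbb R^2$. Identifying $\mathbb R^2$ with $\mathbb C$, we have the classical formula (see [9])

$$
U(\xi):=\int\log(2|\xi-z|)\,d\nu_1(z)=\log\big|\xi+\sqrt{\xi^2-1}\big|,
$$

with the branch for which $U\ge0$. The function $U$ is continuous and vanishes on $[-1,1]$. Define

$$
P(\xi)=\int|\xi-z|^2\big(\log(2|\xi-z|)-\tfrac32\big)d\nu_1(z)+\text{const},\qquad P(0)=0.
$$

Then $P\in C^2$ is even in both variables. Differentiation gives

$$
\Delta^2P=8\pi\nu_1,\qquad D^2P=2UI+O(1),\qquad\partial_{11}P(t,0)=2U(t),\qquad\partial_{22}P\ge-2 .
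$$

Thus $P(\xi)\ge P(\xi_1,0)-\xi_2^2$. Also, $P(t,0)$ is nonnegative, vanishes for $|t|\le1$, and is $\gtrsim t^2\log|t|$ for $|t|\ge2$.

For small $\varepsilon>0$ put $a=1/\log(1/\varepsilon)\le\frac12$ and

$$
W_\varepsilon(x)=x_2^2+a\varepsilon^2P(x_1/\varepsilon,x_2/\varepsilon),\qquad W=\chi W_\varepsilon .
$$

Then

$$
W_\varepsilon(x)\ge\tfrac12x_2^2+a\varepsilon^2P(x_1/\varepsilon,0)\ge0,\tag{3.2}
$$

and $W_\varepsilon=0$ where $|x_1|\le\varepsilon$ and $x_2=0$.

Since $U(\xi)\le\log(1+2|\xi|)$, the functions $W_\varepsilon$ are bounded in $C^2(\overline D)$ uniformly in $\varepsilon$. By the integral formula, their third and fourth derivatives are uniformly bounded where $|(x_1,x_2)|\ge\varrho$. Writing $\Delta^2=\bar\Delta^2+2\bar\Delta\partial_{33}+\partial_3^4$ for $d=3$, with the planar Laplacian $\bar\Delta$, we obtain in both dimensions

$$
\Delta^2W=\nu+f_W,\qquad\|f_W\|_{L^\infty}\lesssim1.
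$$

Here $\nu=8\pi a\nu_\varepsilon$ for $d=2$, and $\nu=8\pi a\chi\,(\nu_\varepsilon\otimes dx_3)$ for $d=3$. The data (3.1) are therefore bounded in $L^\infty$ uniformly in $\varepsilon$.

### 3.2. The lower bounds

*Proof of Theorem 3.1.* (i) First let $d=2,3$. Let $Z\subset D'$ be an axis-parallel cube of side $20\varepsilon$ centered on $\{x_1=x_2=0\}$, and let $Z_0$ be the concentric cube of side $4\varepsilon$. Suppose that

$$
\|e\|_{H^2(Z)}\le\kappa a\varepsilon^{d/2}\tag{3.3}
$$

for some $\kappa\le1$, and put $\tau=a\varepsilon^2$. By the Bramble-Hilbert lemma there is an affine function $p$ such that

$$
v:=e-w=p-x_2^2+O(\tau)\quad\text{on }Z.
$$

Let $h$ have length $5\varepsilon$ and be parallel to the $x_1$-axis, with $\nabla p\cdot h\ge0$. Then $v(x+h)\ge v(x)-C_1\tau$ on $Z_0$, and so

$$
v^+(x)\le2v^+(x+h)+2C_1\tau\,\mathbf 1_{\{0<v<2C_1\tau\}}(x).
$$

On each line parallel to the $x_2$-axis, the set $\{|p-x_2^2|\le C\tau\}$ has length $O(\sqrt\tau)$, uniformly in $p$. Integration gives

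$$
\int_{Z_0}m_\gamma\le2\int_{Z_0+h}m_\gamma+C\gamma\varepsilon^{d-1}\tau^{3/2}.\tag{3.4}
$$

Test (1.4) with two cutoffs at scale $\varepsilon$. The first is supported in $Z_0$ and equals $1$ on the concentric cube of side $2\varepsilon$. The second equals $1$ on $Z_0+h$ and is supported in $Z\cap\{|x_1|>2\varepsilon\}$, where $m$ vanishes. By (3.3),

$$
\int_{Z_0}m_\gamma\ge(c-C\kappa)a\varepsilon^{d-2},\qquad\int_{Z_0+h}m_\gamma\le C\kappa a\varepsilon^{d-2}.
$$

Inserting this into (3.4) yields

$$
c\le C\kappa+C\gamma\varepsilon^4\sqrt a.\tag{3.5}
$$

Choose $\varepsilon=c_1\gamma^{-1/4}(\log\gamma)^{1/8}$, so that $a\log\gamma\to4$ and $\gamma\varepsilon^4\sqrt a\to2c_1^4$. For small fixed $c_1,\kappa$ and large $\gamma$, inequality (3.5) is false. Hence (3.3) fails on every such cube. There are $\gtrsim\varepsilon^{2-d}$ disjoint cubes of this kind, and thus

$$
\|u_*-u_\gamma\|_{L^2}\gtrsim\|e\|_{H^2}\gtrsim a\varepsilon\gtrsim\gamma^{-1/4}(\log\gamma)^{-7/8}.
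$$

For $d=1$ use the same argument on $Z=(-10\varepsilon,10\varepsilon)$, with $a=\varepsilon$ and $\tau=\varepsilon^3$. Now $v=p+O(\tau)$, and the last term of (3.4) is replaced by $C\gamma\varepsilon\tau$. Instead of (3.5) we get $c\le C\kappa+C\gamma\varepsilon^4$. The choice $\varepsilon=c_1\gamma^{-1/4}$ gives $\|e\|_{H^2}\gtrsim\varepsilon^{3/2}\gtrsim\gamma^{-3/8}$.

(ii) The proof of (i) used only (1.4) and the form of $w$ and $m$ on $D'$. It remains valid, with other constants, if both are multiplied by a positive number.

Choose disjoint cubes $D_n\subset D$, and construct $W_n$ on $D_n$ as above, with a parameter $\varepsilon_n$. Choose $b_n>0$ so small that the $H^2$-norm of $b_nW_n$, the mass of its measure, and $\|b_nf_{W_n}\|_{L^\infty}$ are at most $2^{-n}$ for all sufficiently small $\varepsilon_n$. Then $W=\sum b_nW_n$ is admissible in (3.1).

The argument of (i) provides $c_n,\kappa_n>0$ such that the choice $\varepsilon_n=c_n\gamma_n^{-1/4}(\log\gamma_n)^{1/8}$ gives

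$$
\|u_*-u_{\gamma_n}\|_{L^2}\ge\kappa_n\mathcal R_d(\gamma_n)
$$

whenever $\gamma_n$ exceeds a threshold. These constants and the threshold do not depend on the other cubes. It remains to take $\gamma_n\ge n$ above the threshold and so large that $\vartheta(\gamma_n)\le\kappa_n$.

(iii) Take $\varepsilon=\gamma^{-1/2}$, so that $a=2/\log\gamma$, and put $\delta=c_1\gamma^{-1/2}\sqrt a$. By (3.2), on $D'$ we have $w\ge x_2^2/2$ everywhere and $w\gtrsim x_1^2$ where $|x_1|\ge\varepsilon^{3/4}$. Since $\varepsilon^{3/4}\le\sqrt\delta$ for large $\gamma$, it follows that $|\{w<\delta\}\cap D'|\lesssim\delta$.

Fix $\phi\in C_c^\infty(D')$ with $0\le\phi\le1$ and $\phi=1$ near the origin. Inserting $\delta\phi$ into (2.2) gives

$$
J_*-V(\gamma)\ge ca\delta-C\gamma\delta^3-C\delta^2\gtrsim\gamma^{-1/2}a^{3/2},
$$

provided that $c_1$ is small and $\gamma$ is large. ∎

## 4. Conclusion

For the model problem (1.1), the worst case control error along the Moreau-Yosida path has the exact order $\gamma^{-3/8}$ for $d=1$ and $\gamma^{-1/4}(\log\gamma)^{-7/8}$ for $d=2,3$. In particular, nothing is lost in passing from two to three dimensions.

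The examples that attain these orders have as active set an interval, a short segment, and a narrow strip, respectively. This does not conflict with the experiments in [8], which single out touch points, because those experiments measure the constraint violation. The control error is also not determined by the error in the optimal value: for $d=2,3$, the worst case order of $J_*-V(\gamma)$ exceeds that of $\|u_*-u_\gamma\|_{L^2}^2$ by the factor $(\log\gamma)^{1/4}$.

The proofs rely on the concavity of the biharmonic fundamental solution and on the absence of control constraints. No claim is made for $d\ge4$ or for problems with control bounds.

## References

[1] L. A. Caffarelli and A. Friedman, *The obstacle problem for the biharmonic operator*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 6 (1979), pp. 151–184.

[2] E. Casas, *Control of an elliptic problem with pointwise state constraints*, SIAM J. Control Optim., 24 (1986), pp. 1309–1318.

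[3] E. Casas, M. Mateos, and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 803–822.

[4] J. Frehse, *Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung*, Abh. Math. Sem. Univ. Hamburg, 36 (1971), pp. 140–149.

[5] J. Frehse, *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math., 9 (1973), pp. 91–103.

[6] M. Hintermüller and M. Hinze, *Moreau-Yosida regularization in state constrained elliptic control problems: Error estimates and parameter adjustment*, SIAM J. Numer. Anal., 47 (2009), pp. 1666–1683.

[7] M. Hintermüller and K. Kunisch, *Feasible and non-interior path-following in constrained minimization with low multiplier regularity*, SIAM J. Control Optim., 45 (2006), pp. 1198–1221.

[8] M. Hintermüller, A. Schiela, and W. Wollner, *The length of the primal-dual path in Moreau-Yosida-based path-following methods for state constrained optimal control*, SIAM J. Optim., 24 (2014), pp. 108–126. Results are quoted from the preprint, Hamburger Beiträge zur Angewandten Mathematik 2012-03.

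[9] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, Berlin, 1997.

[10] M. Ulbrich, *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces*, SIAM, Philadelphia, 2011.
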